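# Algorithm-Independent Communication Bounds for Deep Convolutional Networks with GELU or Differentially Transcendental Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing communication lower bounds for convolutional neural networks (CNNs) fix the arithmetic and optimize only its order. They leave open whether different arithmetic could move less data. We prove lower bounds for the exact evaluation of a whole network over the reals, with no assumption about which intermediate values are computed. The bounds hold in two settings. In the first, the activation is analytic and satisfies no algebraic differential equation, and the algorithm may apply arbitrary smooth functions to the words in its cache. In the second, the activation is GELU, and the algorithm may use arithmetic, exp, log, sin, cos and erf.

For a chain of convolution layers with square images, square filters and circular padding, in which each layer's weights fit in cache, our bound is attained up to absolute constant factors in traffic and cache size. It is attained by direct convolution with fused layers. In this regime, therefore, Winograd, FFT and Strassen-like methods can improve only those constants. We also obtain distributed memory bounds, which are tight when local memory is unrestricted and the bound is large compared with one layer's weights and one processor's initial data.

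## 1 Introduction

The time and energy needed to run a CNN depend heavily on how many words travel between levels of memory or between processors. Demmel and Dinh [8] determined this cost asymptotically for one layer computed by the usual seven nested loops. Chen, Demmel, Dinh, Haberle and Holtz [7] added explicit constants, mixed precision and distributed memory, and compared their bounds with im2col, Winograd and FFT convolution. Their proofs apply Hölder-Brascamp-Lieb (HBL) inequalities to the set of multiplications in the loop nest. Winograd and FFT convolution never perform those multiplications, so the bounds do not constrain them.

Here we ask how much communication a network requires when the algorithm may choose its own arithmetic. For a single bilinear layer, this question runs into the open problem of the complexity of matrix multiplication. We show that it can be answered for a deep network whose layers individually fit in cache. The reason is that a suitable nonlinearity leaves a trace in every algorithm that computes the network.

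Our first contribution is a replacement for the HBL inequality that applies to unknown algorithms (Theorem 2.5). In either of the two settings named in the abstract, every execution yields a covering of the neurons by sets with small boundaries in the graph of the network. Our second contribution uses this to determine the communication cost of convolutional chains with arbitrary depth, channel counts, filter sizes and strides, subject to the conditions in Section 2.2. The resulting bounds can exceed the total size of the input and output by an arbitrarily large factor.

Segments and dominator sets go back to Hong and Kung [13]. Lower bounds are known for the graph of Winograd's method [19], for given nested bilinear algorithms [14], and for networks without shared weights [9]. Each fixes the operations to be performed. Closest in spirit is the attention bound of Saha and Ye [16], which allows any method of matrix multiplication but assumes that the entries of the product are computed. We derive the corresponding property from correctness alone. Pebbling reductions in cryptography [6] do something similar when each vertex is a random oracle. Counting smooth messages by Jacobian rank is due to Abelson [1]. Our matching algorithms use known ideas: fusion of consecutive layers [2], with the partition chosen by dynamic programming [10].

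Section 2 gives the model, states the results and proves the main tool. Sections 3 and 4 treat one processor and many processors, each with a lower bound followed by an algorithm. Section 5 works out networks with identical layers.

## 2 Preliminaries

### 2.1 CNN and Memory Model

Layer $l\in\{0,\dots,D\}$ holds $N$ images, each with $c_l$ channels of $n_l\times n_l$ pixels. For $l\ge1$,

$$
z_l(b,o,x)=\sum_{i=1}^{c_{l-1}}\ \sum_{t\in\{0,\dots,k_l-1\}^2}W_l(i,o,t)\,a_{l-1}(b,i,s_lx+t),\qquad a_l=\sigma(z_l).\tag{1}
$$

Pixel indices in layer $l$ are taken modulo $n_l$. The strides $s_l$ and filter sizes $k_l$ satisfy $n_{l-1}=s_ln_l$ and $s_l\le k_l\le n_{l-1}$. The *inputs* are the entries of $a_0$ together with all the weights, and the outputs are the entries of $a_D$. Write

$$
A_l=c_ln_l^2,\qquad F_l=c_{l-1}c_lk_l^2,\qquad F=\sum_lF_l,\qquad F_{\max}=\max_lF_l .
$$

We use the two machines of [7]. The single processor has an initially empty cache of $M$ words. Inputs begin and outputs end in main memory, and $X$ counts loads and stores. In the parallel machine, the inputs are distributed among $P$ processors, with copies allowed. Outputs may end anywhere, and $X$ is the largest number of words sent and received by one processor.

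A word is a real number. An algorithm is a finite sequence of transfers and *compute instructions*, each of which writes to local memory a function of words already there. We require exact outputs on some nonempty open set $\Omega$ of inputs. A branching program is covered whenever one of its execution paths is followed on an open set. The two settings are as follows.

**Setting A.** The activation $\sigma$ is real analytic on $\mathbb R$ and *differentially transcendental*: no nonzero polynomial with rational coefficients vanishes identically on $(t,\sigma(t),\sigma'(t),\dots,\sigma^{(j)}(t))$, for any $j$. A compute instruction may apply any $C^\infty$ function to the whole local memory. These functions may be tailored to $\sigma$ and to the architecture.

**Setting B.** The activation is GELU [11], $\sigma(t)=t\,\Phi(t)$, where $\Phi$ is the standard normal distribution function. The compute instructions are real constants, $+,-,\times,\div$, $\exp$, $\log$, $\sin$, $\cos$ and $\operatorname{erf}$.

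Both settings allow recomputation, im2col, Winograd, FFT and fast matrix multiplication. By Hölder's theorem [12], $1/\Gamma$ qualifies for Setting A. So does $\sigma_0+\varepsilon/\Gamma$ for $\varepsilon\ne0$, where $\sigma_0$ is tanh, softplus or GELU.

Setting A also covers any smooth program that calls $\sigma$ as a black box, is correct for every $\sigma$, and has transfers independent of $\sigma$. Substituting $1/\Gamma$ shows that such a program obeys our bounds, even when it is run with ReLU.

### 2.2 Our Results

For $i\le j$, a pixel of layer $j$ depends on a window of layer $i$ whose side, before wrapping around, is

$$
r_{ij}=1+\sum_{l=i+1}^{j}(k_l-1)\frac{n_i}{n_{l-1}}=\frac{n_i}{n_j}+\sum_{l=i+1}^{j}(k_l-s_l)\frac{n_i}{n_{l-1}}.
$$

This window holds $R_{ij}=c_i\min(r_{ij},n_i)^2$ words. For $i<j$, the block $(i,j)$ *fits in $m$* if

$$
F_{i+1}+\dots+F_j\le m\quad\text{and}\quad R_{ij}\le m .
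$$

A single layer fits whenever $m\ge F_{\max}$, since $R_{l-1,l}\le F_l$. A *plan* is a sequence of cuts $0=l_0<\dots<l_q=D$ whose blocks $(l_{t-1},l_t)$ all fit in $m$. Its cost is $A_{l_0}+\dots+A_{l_{q-1}}$. Let $\Pi(m)$ be the least cost of a plan. It can be computed as a shortest path on $D+1$ vertices.

**Theorem 2.1.** *Let $M\ge F_{\max}$. In Setting A or B, every single-processor algorithm for (1) with cache size $M$ satisfies*

$$
X\ge\tfrac1{20}\big(F+NA_D+N\,\Pi(352M)\big).
$$

*With cache size $8M$, an algorithm using only $+$, $\times$ and $\sigma$ achieves $X\le F+NA_D+10N\,\Pi(M)$.*

The constants are independent of the depth and of every other parameter, and we have not optimized them. For identical layers, the difference in cache sizes can be absorbed.

**Corollary 2.2.** *Let all layers have $c$ channels, $n\times n$ pixels, stride 1 and filter size $k\ge2$. Let $G=NDc^2k^2n^2$ be the number of multiplications in (1). If $8c^2k^2\le M<cn^2/352$, the least communication in Setting A or B is*

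$$
\Theta\!\left(Dc^2k^2+Ncn^2+\frac{Gc}{M}+\frac{G}{k\sqrt{cM}}\right).
$$

The first two terms are the sizes of the data. The third reflects the limited room for weights, and the fourth the growth of receptive fields.

As in [7], there are two parallel bounds. The first weakens as local memory grows.

**Theorem 2.3.** *In Setting A or B, if each of $P$ processors has $M\ge F_{\max}$ words of memory, then*

$$
X\ge\frac{F+N\,\Pi(352M)}{20P}-\frac M2 .
$$

The second holds for any amount of memory. Let $m_*$ be the least integer $m\ge F_{\max}$ such that $F+N\Pi(m)\le Pm$.

**Theorem 2.4.** *Suppose each processor starts with at most $H$ inputs and has unlimited memory. In Setting A or B, if $m_*>8F_{\max}$, every algorithm satisfies*

$$
X\ge m_*/176-H .
$$

*For every such initial distribution, some algorithm achieves $X\le40m_*+H$.*

Thus the optimum is $\Theta(m_*)$ when $m_*>8F_{\max}$ and $m_*\ge352H$. No assumption is made about the balance of work.

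### 2.3 The Support Theorem

Our main tool applies to more than (1). A *layered network* is a directed graph on layers $0,\dots,D$, with edges from each layer to the next and no parallel edges. Vertices above layer 0 are *neurons*. Every neuron has an incoming edge, and every vertex below layer $D$ has an outgoing edge. Each edge is labelled by a weight. A weight is used in only one layer, and two edges with the same weight have no common endpoint.

For a neuron $v$, put

$$
z_v=\sum_{u\to v}w_{uv}a_u,\qquad a_v=\sigma(z_v),\qquad a'_v=\sigma'(z_v).
$$

The *filter* of $v$ is the set of weights on its incoming edges. The network (1) has this form.

A set $\Delta$ of vertices and weights *supports* a set $S$ of neurons if, for every $v\in S\setminus\Delta$, the filter of $v$ lies in $\Delta$ and all predecessors of $v$ lie in $S\cup\Delta$. This is a form of the dominator set of [13].

A *segment with $m$ words* is a set of compute instructions together with $m$ words, such that every operand is one of those words or the result of an earlier instruction of the segment.

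**Theorem 2.5.** *Let an algorithm evaluate a layered network in Setting A or B. Suppose its compute instructions are partitioned into segments with $m_1,\dots,m_q$ words. Then there are sets $S_1,\dots,S_q$ covering all the neurons, and sets $\Delta_t$ supporting $S_t$, with $|\Delta_t|\le2m_t$.*

Let $\xi$ be the vector of inputs, and fix a base point $p\in\Omega$. We identify smooth functions of $\xi$ with their Taylor series at $p$. Let $K$ be the fraction field of $\mathbb R[[\xi-p]]$, and let $df$ be the gradient of $f$, regarded as a vector over $K$. Sections 2.4 and 2.5 prove the following.

**Proposition 2.6.** *In either setting, $p$ can be chosen so that:*

*(i) the inputs $\xi$ and the functions $a_v,a'_v$, over all neurons $v$, are algebraically independent over $\mathbb Q$;*

*(ii) for every neuron $v$, some compute instruction has operands whose gradients span a space containing $dz_v$.*

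If there is a path from $v$ to an output $y$, the backpropagated derivative $\partial a_y/\partial a_v$ is a nonempty sum of monomials in the weights and the $a'_u$. By (i) it is nonzero. For the same reason, every input affects some output. The outputs also differ from each other and from the inputs.

*Proof of Theorem 2.5.* Fix a segment with $m$ words. Let $V$ be the $K$-span of their gradients, and put $S=\{v:dz_v\in V\}$. By the chain rule, $V$ contains the gradient of every operand in the segment. So by (ii), the sets $S$ of the various segments cover the neurons.

The coordinates of each $dz_v$ lie in $\mathbb F=\mathbb Q(\xi,a,a')$, which by (i) is a field of rational functions. Define a matrix $J$ over $\mathbb F$. Its rows are indexed by $S$, and its columns by the weights and the vertices outside $S$. For each edge $u\to v$ with $v\in S$ and label $w$, set $J[v,w]=a_u$. If $u\notin S$, also set $J[v,u]=w$. All other entries are zero.

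*Step 1: $\operatorname{rank}J\le m$.* The relations $\sum_{v\in S}\lambda_v\,dz_v=0$ with $\lambda\in\mathbb F^S$ form a space of dimension at least $|S|-m$. Take such a relation, extend $\lambda$ by zero, and backpropagate:

$$
\nu_u=\sum_{u\to v}w_{uv}\mu_v,\qquad \mu_u=\lambda_u+a'_u\nu_u .
$$

Here $\mu_u$ is defined for neurons only. The map $\lambda\mapsto\mu$ is linear and injective, and $\nu_u=\sum_v\lambda_v\,\partial z_v/\partial a_u$. Reading off the coordinates of the relation gives

$$
\nu_u=0\ \text{ for $u$ in layer }0,\qquad \sum_{u\to v\text{ labelled }w}\mu_va_u=0\ \text{ for each weight }w.\tag{2}
$$

Now let $u\notin S$ be a neuron, and differentiate the relation with respect to the indeterminate $a'_u$. Each coordinate of $dz_v$ is a sum over paths, and a path passes through $u$ at most once. Hence the derivative of $dz_v$ is $(\partial z_v/\partial a_u)\,dz_u$, and

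$$
\sum_{v\in S}\frac{\partial\lambda_v}{\partial a'_u}\,dz_v+\nu_u\,dz_u=0 .
$$

Since $dz_u\notin V$, we get $\nu_u=0$ and therefore $\mu_u=0$. So $\mu$ vanishes outside $S$, and together with (2) this gives $\mu^{T}J=0$. The left kernel of $J$ thus has dimension at least $|S|-m$.

*Step 2: a small vertex cover.* Every nonzero entry of $J$ is an indeterminate. By the conditions on labels, no indeterminate occurs twice in a row or column. We use a greedy choice of monomial, as in [3]. Go through the indeterminates in a fixed order, and for each one select all its occurrences whose row and column are still unused. This selects $\rho$ entries in distinct rows and columns.

Their product arises from exactly one term of the corresponding $\rho\times\rho$ minor. Indeed, a term with the same monomial must use every occurrence of the first indeterminate, then every remaining occurrence of the second, and so on. The minor is therefore nonzero, and $\rho\le m$.

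Let $\Delta$ consist of the indices of the used rows and columns, so $|\Delta|\le2m$. Every nonzero entry of $J$ has its row or column in $\Delta$, and so $\Delta$ supports $S$. ∎

In both settings we prove (i) by induction on the layers, using the next lemma.

**Lemma 2.7.** *If (i) holds for the layers below $l$, then the vectors $dz_v$ for neurons in layers up to $l$ are nonzero and pairwise nonproportional.*

*Proof.* Let $w$ be a weight used in the layer of $v$ or above. Then $\partial z_v/\partial w$ equals $a_u\ne0$ if $w$ labels an edge $u\to v$, and equals zero otherwise. This settles all pairs $v\neq v'$ with different filters.

Suppose the filters agree and $dz_v=\lambda\,dz_{v'}$. Each weight of the filter labels edges $u\to v$ and $u'\to v'$, with $u\ne u'$ and $a_u=\lambda a_{u'}$. Two such weights give $a_{u_1}a_{u_2'}=a_{u_2}a_{u_1'}$ with $u_1\notin\{u_2,u_1'\}$, contradicting (i).

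If the filter has only one weight, then $da_u=\lambda\,da_{u'}$. But these are either distinct coordinate vectors or nonzero multiples of $dz_u$ and $dz_{u'}$. This is impossible by induction on $l$. ∎

### 2.4 Differentially Transcendental Activations

For a tuple $U$ of series and a formal power series $\gamma$, write $\gamma\langle U\rangle=\gamma(U-U(p))$. The following lemma is a version of Abel's elimination method for functional equations (see [15]).

**Lemma 2.8.** *Let $z$ be a series, and let $U_1,\dots,U_q$ be finite tuples of series such that $dz\notin\operatorname{span}_K dU_i$ for each $i$. Let $\mathcal B_1,\dots,\mathcal B_q$ be finite lists in $K$, and let $C_0,\dots,C_e\in K$ with $C_e\ne0$. Then for some formal series $h$, there are no formal series $\gamma_{i,B}$ satisfying*

$$
\sum_{j=0}^eC_j\,h^{(j)}\langle z\rangle=\sum_{i=1}^q\sum_{B\in\mathcal B_i}B\,\gamma_{i,B}\langle U_i\rangle.\tag{3}
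$$

*Proof.* Use induction on $q$, and for fixed $q$ on the length of $\mathcal B_q$. If $q=0$, take $h(t)=t^j$ for the least $j$ with $C_j\ne0$. If $\mathcal B_q$ has no nonzero member, drop $U_q$.

Otherwise choose a nonzero $B\in\mathcal B_q$. By linear algebra there is a vector field $Y=\sum_iY_i\,\partial/\partial\xi_i$, with $Y_i\in K$, such that $YU_q=0$ and $Yz\ne0$. Divide (3) by $B$ and apply $Y$.

Every $\gamma\langle U_q\rangle$ is killed by $Y$, so $\mathcal B_q$ loses a member. The other lists remain finite by the chain rule. The left side now has order $e+1$, with leading coefficient $C_e(Yz)/B\ne0$. None of the new coefficients depends on $h$ or on the $\gamma_{i,B}$, so the induction hypothesis applies. ∎

*Proof of Proposition 2.6 in Setting A.* The numbers $t,\sigma(t),\sigma'(t),\dots$ are algebraically independent over $\mathbb Q$ for all but countably many $t$, because each possible relation has a discrete zero set. Each $z_v$ is a nonconstant analytic function. We can therefore choose $p\in\Omega$ so that no $z_v(p)$ is exceptional.

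Let $\delta$ be a derivation of the field $\mathbb R$. Its values can be prescribed freely on any algebraically independent set. For a series $f$, let $f^\delta$ be the result of applying $\delta$ to its coefficients, and put

$$
\tilde\delta f=f^\delta-\sum_i\delta(p_i)\,\frac{\partial f}{\partial\xi_i}.
$$

This is a derivation of $\mathbb R[[\xi-p]]$ that kills $\mathbb Q$ and every $\xi_i$. If $g$ is the Taylor series of an operation at $U(p)$, termwise differentiation gives

$$
\tilde\delta\big(g\langle U\rangle\big)=\gamma\langle U\rangle+\sum_j(\partial_jg)\langle U\rangle\,\tilde\delta U_j,\qquad
\gamma=g^\delta-\sum_j\delta(U_j(p))\,\partial_jg.\tag{4}
$$

For the application of $\sigma$ at neuron $u$, write $h_u$ for this $\gamma$. Then

$$
\tilde\delta a_u=h_u\langle z_u\rangle+a'_u\,\tilde\delta z_u,\qquad
\tilde\delta a'_u=h'_u\langle z_u\rangle+\sigma''(z_u)\,\tilde\delta z_u,\qquad
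\tilde\delta z_u=\sum_{u'\to u}w_{u'u}\,\tilde\delta a_{u'}.\tag{5}
$$

For any one neuron $v$, we can make $h_v$ equal to *any* formal series. By the choice of $p$, it suffices to set $\delta(z_v(p))=0$ and to prescribe $\delta$ on the Taylor coefficients of $\sigma$ at $z_v(p)$. We have no control over the other series in (4) and (5), and Lemma 2.8 needs none.

*Proof of (i).* Assume (i) for the layers below $l$. Suppose a nonzero rational polynomial $f$ vanishes on $\xi$ and the $a_u,a'_u$ of layers up to $l$, and take $f$ of least degree. It involves some neuron $v$ of layer $l$. Apply $\tilde\delta$ and expand by (5):

$$
\frac{\partial f}{\partial a_v}\,h_v\langle z_v\rangle+\frac{\partial f}{\partial a'_v}\,h'_v\langle z_v\rangle=\sum_{u\ne v}\big(B_u\,h_u\langle z_u\rangle+B'_u\,h'_u\langle z_u\rangle\big).
$$

The sum runs over neurons in layers up to $l$, and $B_u,B'_u$ do not depend on $\delta$. By minimality of the degree, one coefficient on the left is nonzero. Since $h_v$ is arbitrary, Lemmas 2.7 and 2.8 give a contradiction.

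*Proof of (ii).* Let $y$ be an output reachable from $v$. Compute $\tilde\delta a_y$ through the network using (5), and through the algorithm using (4). This gives

$$
\sum_u\frac{\partial a_y}{\partial a_u}\,h_u\langle z_u\rangle=\sum_gB_g\,\gamma_g\langle U_g\rangle .
$$

Here $g$ runs over the compute instructions, $U_g$ is the tuple of operands of $g$, and $B_g$ does not depend on $\delta$. Move the terms with $u\ne v$ to the right side. The coefficient of the arbitrary series $h_v$ is nonzero by (i). By Lemma 2.8, $dz_v$ lies in the span of some $dU_g$ or of some $dz_u$ with $u\ne v$. Lemma 2.7 excludes the second possibility. ∎

### 2.5 The GELU Activation

GELU satisfies a differential equation, so we cannot vary its Taylor series freely. We vary the constant of integration in $\Phi$ instead. The argument follows the method of differential forms of Ax [4]. Related structure theory for error functions appears in [18].

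Fix any $p\in\Omega$, and let $\varphi=\Phi'$. We make two finite lists of analytic germs at $p$.

- Each $\exp$, $\log$, $\sin$ or $\cos$ instruction gives a *pair* $(f,g)$ with $g=e^f$. For $\sin$ and $\cos$, $f$ is $\sqrt{-1}$ times the operand.
- Each $\operatorname{erf}$ instruction gives a *triple* $(f,\varphi(f),\Phi(f))$, where $f$ is $\sqrt2$ times the operand. Each neuron $v$ gives a triple with $f=z_v$.

Let $E$ be the field generated over $\mathbb C$ by $\xi$ and these germs. It contains every value of the algorithm and of the network, and it is closed under each $\partial_i=\partial/\partial\xi_i$. All derivations below are $\mathbb C$-linear derivations of $E$.

To each pair we attach the form $\alpha(\delta)=\delta g/g-\delta f$. To each triple we attach two forms,

$$
\alpha(\delta)=\frac{\delta\varphi}{\varphi}+f\,\delta f,\qquad \beta(\delta)=\delta\Phi-\varphi\,\delta f-\Phi\,\alpha(\delta),
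$$

where $\varphi$ and $\Phi$ are evaluated at $f$. All these forms are $E$-linear in $\delta$ and vanish on every $\partial_i$. Direct differentiation gives $d\alpha=0$ and $d\beta=\alpha\wedge\beta$, that is,

$$
\begin{aligned}
\alpha([\delta,\epsilon])&=\delta\alpha(\epsilon)-\epsilon\alpha(\delta),\\
\beta([\delta,\epsilon])&=\delta\beta(\epsilon)-\epsilon\beta(\delta)+\alpha(\epsilon)\beta(\delta)-\alpha(\delta)\beta(\epsilon).
\end{aligned}\tag{6}
$$

Let $\mathcal D$ be the $E$-space of derivations that kill $\xi$. Let $\mathfrak g\subseteq\mathcal D$ consist of those on which all the forms take values in $\mathbb C$. By (6), $\mathfrak g$ is closed under brackets.

**Lemma 2.9.**

*(a) A complex linear combination of the forms that vanishes on $\mathfrak g$ vanishes on every derivation.*

*(b) If $\sum_jc_j\,\delta g_j/g_j=\delta f$ for every derivation $\delta$, where $c_j\in\mathbb C$, $g_j\in E^\times$ and $f\in E$, then $f$ is constant.*

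*(c) Let $v$ be a neuron such that $z_v^2-f^2$ is nonconstant for the argument $f$ of every other triple. Then some $\delta\in\mathfrak g$ has $\beta_v(\delta)\ne0$, while every other form vanishes on $\delta$.*

*Proof.* (a) A member of $\mathcal D$ on which all the forms vanish is zero, by induction along the algorithm and the layers. So some of the forms make up a basis of the dual of $\mathcal D$. Let $\delta_1,\delta_2,\dots$ be the dual basis of $\mathcal D$.

By (6), every form $\omega$ satisfies $\omega([\partial_i,\delta_j])=\partial_i\,\omega(\delta_j)$. Applied to the basis forms, this shows that $[\partial_i,\delta_j]\in\mathcal D$ is zero. Applied to the other forms, it then shows that $\omega(\delta_j)$ is constant. Thus $\mathfrak g$ spans $\mathcal D$ over $E$. Finally, $\mathcal D$ and the $\partial_i$ together span all derivations.

(b) Otherwise, extend $f$ to a transcendence basis of $E$ over $\mathbb C$. Regard $E$ as a function field of one variable over the field generated by the other basis elements. There $\sum_jc_j\,dg_j/g_j=df$. The left side has at most simple poles, while the right side has a multiple pole at any pole of $f$.

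(c) We first show that $\alpha_v$ and $\beta_v$ are linearly independent on $\mathfrak g$. The function $z=z_v$ is nonconstant, so $\alpha_v\ne0$ on $\mathfrak g$ by (a) and (b). Suppose $\beta_v=c\,\alpha_v$ on $\mathfrak g$. By (a), the function $T=(\Phi(z)+c)/\varphi(z)$ satisfies

$$
\delta T=(1+zT)\,\delta z\quad\text{for every derivation }\delta .
$$

Hence $T$ is algebraic over $\mathbb C(z)$. Averaging its conjugates gives a rational solution of $T'=1+zT$. A rational solution has no finite pole, by comparing pole orders. It is not a polynomial either, by comparing degrees. This contradiction proves the independence.

By (6), a suitable bracket $\delta$ of two members of $\mathfrak g$ now has $\beta_v(\delta)\ne0$, and every $\alpha$ vanishes on it. Let $t$ be another triple. By (a), (b) and the hypothesis, some $\epsilon\in\mathfrak g$ has $\alpha_t(\epsilon)\ne\alpha_v(\epsilon)$. Replace $\delta$ by

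$$
[\delta,\epsilon]-\alpha_t(\epsilon)\,\delta .
$$

Every $\alpha$ still vanishes. For each triple $s$, the value of $\beta_s$ is multiplied by $\alpha_s(\epsilon)-\alpha_t(\epsilon)$. This makes $\beta_t$ zero, keeps $\beta_v$ nonzero, and preserves earlier zeros. Repeat for every $t\ne v$. ∎

*Proof of Proposition 2.6 in Setting B.* We prove (i) over $\mathbb C$. Assume it for the layers below $l$, and build $E$ from the neurons in layers up to $l$ alone. By Lemma 2.7, part (c) applies to each of these neurons.

Suppose $\sum_v(c_v\alpha_v+c'_v\beta_v)$ vanishes on $\mathfrak g$. Part (c) gives $c'_v=0$ for all $v$. Parts (a) and (b) then show that $\sum_vc_vz_v^2$ is constant. If some $c_v$ is nonzero, take such a $v$ in the highest possible layer, and let $w$ be a weight in its filter. Differentiating twice in $w$ gives

$$
\sum_{u\to v'\text{ labelled }w}c_{v'}a_u^2=0 .
$$

The vertices $u$ are distinct, so this contradicts the induction hypothesis.

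The forms are therefore independent on $\mathfrak g$. So $\dim_E\mathcal D$, which is the transcendence degree of $E$ over $\mathbb C(\xi)$, is twice the number of neurons. Since $a_v=z_v\Phi(z_v)$ and $a'_v=\Phi(z_v)+z_v\varphi(z_v)$, we have $E=\mathbb C(\xi,a,a')$. This proves (i).

For (ii), build $E$ from the whole network and the algorithm. Suppose (c) applies to $v$, and take the derivation $\delta$ it provides. By induction along the algorithm, $\delta$ kills every computed word, including the outputs. On the other hand, every neuron satisfies $\delta a_u=a'_u\,\delta z_u+z_u\beta_u(\delta)$. For an output $y$ reachable from $v$, this gives

$$
\delta a_y=\frac{\partial a_y}{\partial a_v}\,z_v\,\beta_v(\delta)\ne0,
$$

a contradiction.

Hence $z_v^2-f^2$ is constant for some other triple, so $z_v\,dz_v=f\,df$. By Lemma 2.7 that triple does not come from a neuron. It comes from an $\operatorname{erf}$ instruction, which proves (ii). ∎

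## 3 Single Processor Communication Bounds

### 3.1 Derivation of New Bounds

By Theorem 2.5, it remains to bound how much of the network (1) a small set can support. We weight the layers by linear programming duality, and then estimate the supported set using random paths.

Fix $m\ge F_{\max}$. For $0\le i\le D$, let $I_i$ consist of $i$ and all $j>i$ such that $(i,j)$ fits in $m$. This is an interval $[i,e(i)]$. Give it cost $A_i$, and let $\tau$ be the least cost of covering $\{1,\dots,D\}$ by such intervals. Interval matrices are totally unimodular [17], so by duality there are $\pi_1,\dots,\pi_D\ge0$ with

$$
\sum_l\pi_l=\tau,\qquad \sum_{l\in I_i,\ l\ge1}\pi_l\le A_i\quad\text{for all }i.\tag{7}
$$

**Lemma 3.1.** $\Pi(4m)\le2(A_0+\tau)$.

*Proof.* Add $I_0$ to an optimal cover, and discard intervals until it is a minimal cover of $\{0,\dots,D\}$. Cut at its left endpoints and at $D$. The last block fits in $m$. Consecutive left endpoints $i<i'$ satisfy $i'\le e+1$, where $e=e(i)>i$. If $i'\le e$, the block $(i,i')$ fits in $m$. So suppose $i'=e+1$.

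If $A_e\le A_i$, add a cut at $e$. It costs at most $A_i$, and both new blocks fit in $m$.

If $A_e>A_i$, we claim that $(i,e+1)$ fits in $4m$. Its weights number at most $2m$. Also $r_{i,e+1}\le r_{ie}+k_{e+1}n_i/n_e$, and

$$
c_i\,(k_{e+1}n_i/n_e)^2=(A_i/A_e)\,c_ek_{e+1}^2\le F_{e+1}\le m .
$$

Therefore $\sqrt{R_{i,e+1}}\le\sqrt{R_{ie}}+\sqrt m\le2\sqrt m$. The added cuts at most double the cost. ∎

Write $S^{(l)}$ and $\Delta^{(l)}$ for the vertices of $S$ and $\Delta$ in layer $l$.

**Lemma 3.2.** *Let $m\ge2F_{\max}$, and let $\Delta$ support $S$ with $|\Delta|\le m/22$. Then for every $l\ge1$,*

$$
\frac{|S^{(l)}|}{A_l}\le2\sum_{i:\ l\in I_i}\frac{|\Delta^{(i)}|}{A_i}.
$$

*Proof.* From a vertex in layer $l$, we draw a random backward path within the same image. Choose its channels in the lower layers independently and uniformly. Treat the two pixel coordinates independently, as follows. If the starting coordinate is $x$, draw independent $\theta,\theta'$ uniformly from $[0,1)$ and set

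$$
x_l=x+\theta,\qquad x_{j-1}=s_jx_j+\theta'(k_j-s_j).
$$

The coordinate of the path in layer $j$ is $\lfloor x_j\rfloor\bmod n_j$. Since $x_{j-1}-s_j\lfloor x_j\rfloor\in[0,k_j)$, consecutive vertices are joined by an edge. Solving the recursion gives

$$
x_i=\frac{n_i}{n_l}(x+\theta)+\theta'\Big(r_{il}-\frac{n_i}{n_l}\Big).\tag{8}
$$

Fix a starting vertex in $S$. As long as the path avoids $\Delta$, its vertices lie in $S$ and their filters lie in $\Delta$. In particular, it meets $\Delta$ at or before reaching layer 0. We show that with probability at least $1/2$ it meets $\Delta$ in a layer $i$ with $l\in I_i$.

*Large windows.* One of the two random terms in (8) is uniform on an interval of length $L\ge r_{il}/2$. So any given coordinate in layer $i$ has probability at most

$$
1/n_i+1/L\le3/\min(r_{il},n_i).
$$

Any given vertex in a layer $i<l$ thus has probability at most $9/R_{il}$. The probability of meeting $\Delta$ in some layer $i<l$ with $R_{il}>m$ is at most $9|\Delta|/m$.

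*Many weights.* Let $i_0\ge0$ be least with $F_{i_0+1}+\dots+F_l\le m$. If $i_0\ge1$, then $F_{i_0}+\dots+F_{l-1}>m/2$. So in some layer $j\in[i_0,l-1]$, at most a fraction $2|\Delta|/m$ of the channels have their whole filter in $\Delta$. Unless the path uses one of these channels, it meets $\Delta$ in a layer between $j$ and $l$.

The two exceptional events have total probability at most $11|\Delta|/m\le1/2$. Outside them, the path meets $\Delta$ in a layer $i$ with $l\in I_i$.

Now choose the starting vertex uniformly from all $NA_l$ vertices of layer $l$. By (8), the vertex visited in layer $i$ is then uniform as well. A union bound gives

$$
\frac12\cdot\frac{|S^{(l)}|}{NA_l}\le\sum_{i:\ l\in I_i}\frac{|\Delta^{(i)}|}{NA_i}.\qquad∎
$$

**Lemma 3.3.** *Suppose the compute instructions of an algorithm in Setting A or B are partitioned into segments with $m_t\le\kappa$ words, where $\kappa\ge F_{\max}/22$. Then*

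$$
F+N\,\Pi(176\kappa)\le10\sum_tm_t .
$$

*Proof.* Put $m=44\kappa$, and take the sets $S_t,\Delta_t$ of Theorem 2.5. They satisfy the hypotheses of Lemma 3.2. Multiply that lemma by $\pi_l$, sum over $l$, and use (7):

$$
\sum_l\pi_l\frac{|S_t^{(l)}|}{A_l}\le2|\Delta_t|\le4m_t .
$$

The $S_t$ cover the neurons, so summing over $t$ gives $N\tau\le4\sum_tm_t$. Every input affects an output, so it is among the words of some segment. Hence $F+NA_0\le\sum_tm_t$. Lemma 3.1 now gives the claim. ∎

*Proof of the lower bound in Theorem 2.1.* Start a new segment after every $M$ loads. The words of a segment are the initial cache contents and the words it loads, so $m_t\le2M$. The first segment starts with an empty cache. The initial contents of each later one can be charged to the $M$ loads of its predecessor. Thus $\sum_tm_t$ is at most twice the number of loads.

By Lemma 3.3, there are at least $(F+N\Pi(352M))/20$ loads. The outputs require $NA_D$ stores. ∎

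### 3.2 Attainability

Take an optimal plan for $m\ge F_{\max}$, and execute its blocks in order. For a block $(i,j)$, first load its weights. Write $r=r_{ij}$ and $s=n_i/n_j$. Divide each axis of layer $j$ into intervals of length $\lceil r/s\rceil$, the last possibly shorter. A *tile* is a product of two such intervals in one image, with all its channels.

An interval of length $b$ depends on at most $\min(s(b-1)+r,\,n_i)\le\min(2r,n_i)$ positions of layer $i$. So the window of a tile has at most $4R_{ij}\le4m$ words.

If $r\ge n_i$, there is one interval per axis. Otherwise, the window lengths along an axis sum to at most

$$
n_i+r\Big\lceil\frac{n_j}{\lceil r/s\rceil}\Big\rceil\le3n_i .
$$

In either case, the windows of the block have total size at most $9NA_i$.

For each tile, load its window. Evaluate its outputs one at a time by depth-first recursion on (1), storing each output when it is complete. This needs one accumulator per layer, hence at most $m$ accumulators, and two scratch words. The cache use is at most $6m+2\le8m$.

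Summing over blocks, there are at most $F+9N\Pi(m)$ loads and $N(\Pi(m)+A_D)$ stores. Taking $m=M$ completes the proof of Theorem 2.1. ∎

Depth-first recursion may repeat a great deal of arithmetic. This is unnecessary when $A_l=O(A_i)$ throughout each block, as it is for identical layers. Since $r_{lj}/n_l\le r_{ij}/n_i$, a tile needs no larger a fraction of layer $l$ than of layer $i$. It can then be evaluated layer by layer in $O(m)$ words, with at most nine times the arithmetic of (1).

## 4 Parallel Communication Bounds

### 4.1 Derivation of New Bounds

Theorem 2.5 places no condition on where or when the segments run, so Lemma 3.3 also applies to parallel executions.

*Proof of Theorem 2.3.* On each processor, start a new segment after every $M$ words received. Each segment has at most $2M$ words. Charging as in Section 3.1, the segments of one processor have at most $M+2X$ words in total. Lemma 3.3 gives

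$$
F+N\Pi(352M)\le10P(M+2X).\qquad∎
$$

*Proof of the lower bound in Theorem 2.4.* Treat the entire execution of each processor as one segment, with at most $H+X$ words. Put $\kappa=\max(H+X,\,F_{\max}/22)$. Lemma 3.3 gives

$$
F+N\Pi(176\kappa)\le10P\kappa\le P\cdot176\kappa .
$$

Since $176\kappa$ is an integer and is at least $F_{\max}$, it follows that

$$
m_*\le176\kappa=\max\big(176(H+X),\,8F_{\max}\big).
$$

If $m_*>8F_{\max}$, then $H+X\ge m_*/176$. ∎

### 4.2 Attainability

Put $m=m_*$, and take the plan and tiles of Section 3.2. In every block except the last, split the outputs of each tile into the fewest possible groups of at most $m$. Each group is a *task* and uses the whole window of its tile. In the last block, each tile is one task.

The size of a task is the size of its window plus the number of outputs it must pass to the next block. This is at most $5m$. The tasks of a block $(i,j)$ with $j<D$ have total size at most $9NA_i+4NA_j+NA_j$. Those of the last block have total size at most $9NA_i$.

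List the tasks block by block. Before the tasks of each block, insert its weights as one item, of size at most $m$. The list has total size at most

$$
F+14N\Pi(m)\le14Pm .
$$

Cut it into consecutive runs, closing each run as soon as its size reaches $14m$. There are at most $P$ runs, each of size at most $19m$. Give each run to a different processor.

A processor needs the windows and weights in its run. It may also need the weights of one block that began in an earlier run. So the words it receives, together with the outputs it must pass on, number at most $20m$.

Execute the blocks in order, relaying each word along a chain of the processors that need it. A processor sends each word at most once, so it sends at most $20m+H$ words. Hence $X\le40m+H$, which completes the proof of Theorem 2.4. ∎

## 5 Networks with Identical Layers

Consider the network of Corollary 2.2, and let $m\ge c^2k^2$. A block of $t$ layers has $tc^2k^2$ weights, and its window has side $t(k-1)+1\in[tk/2,\,tk]$. Ignoring the limit $D$, the longest block that fits in $m$ therefore has length

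$$
t(m)=\begin{cases}\Theta\big(\min\{m/(c^2k^2),\ \sqrt{m/c}\,/k\}\big),& m<cn^2,\\[2pt] \Theta\big(m/(c^2k^2)\big),& m\ge cn^2.\end{cases}
$$

Moreover $\Pi(m)=cn^2\lceil D/t(m)\rceil$. For $m<cn^2$, this gives

$$
N\Pi(m)=\Theta\!\left(Ncn^2+\frac{Gc}{m}+\frac{G}{k\sqrt{cm}}\right),
$$

and for $m\ge cn^2$ the last term is absent. Using $m=352M$ in the lower bound of Theorem 2.1, and $m=M/8$ in Section 3.2, proves Corollary 2.2. ∎

Solving $F+N\Pi(m)\le Pm$ gives the parallel quantity:

$$
m_*=\Theta\!\left(\max\left\{c^2k^2,\ \frac{Dc^2k^2+Ncn^2}{P},\ \Big(\frac{Gc}{P}\Big)^{1/2},\ \min\Big\{cn^2,\ \Big(\frac{G}{Pk\sqrt c}\Big)^{2/3}\Big\}\right\}\right).
$$

The exponents $1/2$ and $2/3$ also appear in the memory-independent bounds of [7] for one direct layer. Here they govern the whole network, for every algorithm in Setting A or B.

## 6 Conclusion

We have shown that, for GELU or differentially transcendental activations and the operations specified in Section 2.1, the graph of a network constrains every exact algorithm that evaluates it. For the convolutional chains (1) whose layers individually fit in cache, fusing consecutive direct layers is optimal up to constant factors in traffic and cache size.

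Some hypothesis on the activation is necessary. With the identity activation and $1\times1$ filters, the weight matrices can be multiplied first, and communication becomes linear in the input and output sizes.

The restriction to layers that fit in cache reflects a known barrier. For identical layers and $M<F_{\max}$, Theorem 2.1 applied with cache size $F_{\max}$ still gives $X=\Omega(NDcn^2)$. For $1\times1$ filters and $Nn^2\ge c$, fast matrix multiplication with exponent $\omega_0$ moves $O\big(NDcn^2(c^2/M)^{\omega_0/2-1}\big)$ words [5]. Improving our bound there by any fixed power of $c^2/M$ would therefore prove that the matrix multiplication exponent exceeds 2.

Our results do not cover algorithms that exploit special properties of ReLU or tanh, and they do not cover approximate or finite-precision evaluation. These cases, and the sharp constants, remain open.
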